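\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\lea}{<^{+}}
\newcommand{\gea}{>^{+}}
\newcommand{\lel}{<^{\log}}
\newcommand{\enc}[1]{\langle #1\rangle}

\title{\vspace*{-3pc}A Greedy Proof of the Existence of Anomalies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epstein showed that a sequence with infinitely many distinct values has anomalies with respect to
every computable probability, provided its information with the halting sequence is finite. We give
a short, self-contained proof of his bound, with the same error terms. The anomaly is found by a
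greedy rule, without stochasticity or the probabilistic method.
\end{abstract}

\section{Introduction}
Given a computable probability $p$, an anomaly is a number with high randomness deficiency with
respect to $p$. By the main theorem of \cite{Eps23a}, the first $2^n$ distinct values of a sequence
include one whose deficiency is at least about $n$, less the information the sequence shares with
the halting sequence. The complexity of $p$ enters this bound only through its logarithm.

This article proves the theorem in a simpler way. List the sets of size $2^n$ that programs print
within a time limit, and weigh each by its shortest such program. Then repeatedly pick a number that
lies in a large share of the remaining weight, and discard the sets containing it. With a suitable
time limit, the number that discards the observed set is the anomaly.

\section{Related Work}
The result is Theorem~1 of \cite{Eps23a} and Theorem~5 of \cite{Eps22b}. It descends from
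\cite{EL11,Eps21}, whose plan we keep: put simple weights on sets, then hit the given set cheaply.
The earlier proofs known to us do this through stochasticity. They cite a bound on stochasticity by
information with the halting sequence, which has a short proof in \cite{Lev16} using a left-total
universal machine. They then draw a random hitting set and use a randomness test to show that it
cannot miss the given set. The random construction appears in its simplest form in \cite{Eps22a},
where it is applied to sampling algorithms.

Lemma~\ref{lem:time} below is a standard argument, combining Berry's paradox with the busy beaver
depth of a string; see \cite{ABST17} and \cite[Section~4]{VS17}. A similar busy beaver estimate is
used in \cite{Eps23b} to extend the theorem to reals. The rule in Lemma~\ref{lem:greedy} is a form
of the greedy heuristic for weighted set cover \cite{Chv79}. Its closest precedent in this area is
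the main lemma of \cite{Lev16}, which also picks elements one at a time by averaging, in order to
maintain an exponential test. Our contribution is the analysis in Lemma~\ref{lem:greedy}, where the
discarded weights themselves give codes for both the set and its anomaly.

\section{Conventions}
Logarithms are binary. We write $\lea$ and $\gea$ for inequalities that hold up to an additive
constant, and $g\lel f$ for $g<f+O(\log f)$. Inside $O(\cdot)$, read $\log f$ as
$\log\max\{f,2\}$. Constants depend only on a fixed universal prefix-free machine, whose complexity
is $\K$ and whose halting sequence is $\ch$. Running time includes reading the program, so only
finitely many programs halt within $t$ steps. Numbers, tuples and finite sets are identified with
strings.

A computable probability $p$ over $\N$ is given by a program $\enc p$ that approximates its values
to any precision, and $\K(p)=\K(\enc p)$. The randomness deficiency of $a$ is
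$\dd(a|p)=\lfloor-\log p(a)\rfloor-\K(a|\enc p)$, which is infinite if $p(a)=0$.

\begin{definition}[Information, \cite{Lev74}]\label{def:info}
For strings, $\I(x:y)=\K(x)+\K(y)-\K(x,y)$. For infinite binary sequences,
$\I(\alpha:\beta)=\log\sum_{x,y}2^{\I(x:y)-\K(x|\alpha)-\K(y|\beta)}$.
\end{definition}

We use Kraft's inequality, subadditivity of $\K$, the bound $\K(j)=O(\log j)$, and Shannon--Fano
coding \cite{LV08}. The last says that if a fixed algorithm computes from $(u,v)$ a finite table of
positive rationals $\mu(x)$ with sum at most $1$, then each $x$ in the table has
\begin{equation}\label{eq:code}
\K(x|v)\lea-\log\mu(x)+\K(u).
\end{equation}

\section{Results}
The first lemma supplies the time limit.

\begin{lemma}\label{lem:time}
For every string $x$ and infinite binary sequence $\alpha$, there is a number $t$ such that a
shortest program for $x$ halts within $t$ steps and $\K(t)\lel\I(\alpha:\ch)+\K(x|\alpha)$.
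\end{lemma}

\begin{proof}
Let $x^*$ be a shortest program for $x$. Among the halting programs that run at least as long as
$x^*$, take a shortest one. Let $j$ be its length and $t$ its running time, so $\K(t)\lea j$.

Let $y$ be the first string with $\K(y)\ge j$. It is computable from $\ch$ and $j$, so
$\K(y|\ch)\lea\K(j)$. It is also computable from $x^*$ and $j$, because every halting program of
length less than $j$ stops before $x^*$ does. Hence $\K(x,y)\lea\K(x)+\K(j)$, and so
$\I(x:y)\gea j-\K(j)$. Keeping only the term $(x,y)$ in Definition~\ref{def:info} gives
\[
j-2\K(j)\lea\I(\alpha:\ch)+\K(x|\alpha).
\]
The lemma follows, since $\K(j)=O(\log j)$.
\end{proof}

The second lemma finds the anomaly.

\begin{lemma}\label{lem:greedy}
Let $p$ be a computable probability over $\N$, and let $D\subset\N$ have $2^n$ elements. If a
shortest program for $D$ halts within $t$ steps, then some $a\in D$ has
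\[
n-\dd(a|p)<\K(t)+\K(n)+O\big(\log(\K(t)+\K(n)+\K(p))\big).
\]
\end{lemma}

\begin{proof}
List the sets $G\subset\N$ of size $2^n$ that some program prints within $t$ steps. Give $G$ the
weight $w(G)=2^{-\ell}$, where $\ell$ is the length of the shortest such program. The list is
finite, its total weight is at most $1$, and $w(D)=2^{-\K(D)}$.

Repeat the following step until the list is empty. Let $R$ be the weight of the current list, and
$R_b$ the weight of its sets that contain $b$. Pick a number $b$ with
\begin{equation}\label{eq:pick}
R_b>2^{n-1}p(b)R,
\end{equation}
discard the sets that contain $b$, and record their weight as $r(b)$. Such a $b$ exists because
$\sum_bR_b=2^nR$, and a dovetailed search finds one because the inequality is strict. As $R_b>0$,
each step discards a set and no number is picked twice. So the whole run is finite and computable
from $t$, $n$ and $\enc p$.

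Let $a\in D$ be the number that discards $D$, and let $c\ge0$ be the integer with
$2^{-c-1}<R\le2^{-c}$ at that step. By \eqref{eq:pick}, $2^cr(a)>2^{n-2}p(a)$.

The steps that begin with $R\le2^{-c}$ together discard weight at most $2^{-c}$. So $2^cr(b)$ sums
to at most $1$ over the numbers they pick, and $2^cw(G)$ sums to at most $1$ over the sets they
discard. Both tables are computable from $(t,n,c)$ and $\enc p$. Applying \eqref{eq:code} to each,
\begin{align}
\K(a|\enc p)&\lea-\log p(a)-n+\K(t)+\K(n)+\K(c),\label{eq:a}\\
\K(D|\enc p)&\lea\K(D)-c+\K(t)+\K(n)+\K(c).\label{eq:D}
\end{align}
Since $\K(D)\lea\K(D|\enc p)+\K(p)$, inequality \eqref{eq:D} gives
$c-\K(c)\lea\K(t)+\K(n)+\K(p)$. As $\K(c)=O(\log c)$, it follows that
$\K(c)=O(\log(\K(t)+\K(n)+\K(p)))$. Substituting this in \eqref{eq:a} proves the lemma.
\end{proof}

Let $\tau\in\N^\N$ take infinitely many distinct values. Write $\enc\tau$ for its standard binary
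encoding and $\tau(n)$ for the set of its first $2^n$ distinct values.

\begin{theorem}[\cite{Eps23a}]\label{thm:main}
For every such $\tau$ and every computable probability $p$ over $\N$, the quantity
$s_{\tau,p}=\sup_n\big(n-3\K(n)-\max_{a\in\tau(n)}\dd(a|p)\big)$ satisfies
\[
s_{\tau,p}\lel\I(\enc\tau:\ch)+O(\log\K(p)).
\]
\end{theorem}

\begin{proof}
Let $h=\I(\enc\tau:\ch)$, which we may assume is finite, and fix $n$. Since
$\K(\tau(n)|\enc\tau)\lea\K(n)$, Lemma~\ref{lem:time} gives a time limit $t$ for $\tau(n)$ with
$\K(t)\lel h+\K(n)$. By Lemma~\ref{lem:greedy},
\[
n-\max_{a\in\tau(n)}\dd(a|p)<h+2\K(n)+O(\log h)+O(\log\K(n))+O(\log\K(p)).
\]
The term $O(\log\K(n))$ is $\lea\K(n)$. Subtract $3\K(n)$ and take the supremum over $n$.
\end{proof}

The physical conclusion of \cite{Eps23a} now follows as it does there. If $\tau$ has a physical
address of $k$ bits, Levin's Independence Postulate \cite{Lev84,Lev13} asserts that
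$\I(\enc\tau:\ch)\lea k$. Assuming the postulate, $s_{\tau,p}\lel k+O(\log\K(p))$. Since
$n-3\K(n)\to\infty$, the values of $\tau$ then have unbounded deficiency.

\section{Discussion}
A random hitting set needs its density fixed in advance. One must then bound its measure and its
chance of missing, make it finite, build a test, and show by contradiction that the density was high
enough. The greedy rule has no such parameter and cannot miss, since it runs until every set is hit.
Its only combinatorial ingredient is the identity $\sum_bR_b=2^nR$.

The number $c$, which measures how late $D$ is hit, is read off after the run. This also explains
the term $\log\K(p)$: the complexity of $p$ is used only to bound $c$, and the code for $a$ pays
only for a description of $c$. Finally, $D$ has weight exactly $2^{-\K(D)}$, so there is no
deficiency of $D$ to keep track of. Stochasticity, its behavior under conditioning, left-total
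machines and the intermediate quantity $\K(x)-\K(x|\ch)$ are therefore not needed.

\end{document}
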